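\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I_m}
\newcommand{\T}{\mathsf T}

\title{A Telescoping Proof of the Fourier Error Estimates\\ for Periodized Mat\'ern Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a Gaussian process becomes much cheaper when the covariance kernel and its length-scale derivative are replaced by trigonometric interpolants. Wagner, Xu, Nestler, Xi and Stoll gave explicit bounds on the resulting errors for the periodized trivariate Mat\'ern$(\frac12)$ kernel. This paper obtains both of their bounds from one elementary estimate: on each face of a lattice cube, the omitted Fourier coefficients are dominated by a telescoping sum, and the sum over the cubes telescopes again. The proof needs no comparison of lattice sums with integrals, no tabulated spectral densities and no auxiliary Mat\'ern$(\frac32)$ kernel. It slightly improves the constants and removes the term of order $\ell^{-4}$, where $\ell$ is the length-scale, from the bound for the derivative.
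\end{abstract}

\noindent\textbf{Key words.} Gaussian process, Mat\'ern kernel, NFFT, lattice sum, error analysis

\smallskip
\noindent\textbf{MSC codes.} 65D15, 65T40, 65T50

\section{Introduction}\label{sec:intro}

A \textit{Gaussian process} (GP) is usually fitted to data by optimizing the marginal likelihood over the hyperparameters of its covariance kernel. For large data sets, most of the work goes into multiplying vectors by the kernel matrix and its derivatives. We consider the Mat\'ern$(\frac12)$ kernel on $\R^3$ and its derivative with respect to the length-scale $\ell>0$,
\begin{equation}\label{eq:kernels}
\kappa^{\mathrm m}(\bm r)=\e^{-\|\bm r\|_2/\ell},
\qquad
\kappa^{\mathrm{derm}}(\bm r)=\frac{\|\bm r\|_2}{\ell^2}\,\e^{-\|\bm r\|_2/\ell}.
\end{equation}
Wagner, Xu, Nestler, Xi and Stoll~\cite{WXNXS} use these functions as building blocks of additive GP models, and accelerate the products by trigonometric interpolation on a grid of $m^3$ points. Their main theorems \cite[Theorems 4.4 and 4.5]{WXNXS} bound the interpolation errors of the periodized kernels:
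\begin{align}
\|\tilde\kappa^{\mathrm m}_{\mathrm{ERR}}\|_\infty
&\le \frac{8}{\pi^2\ell(m-2\sqrt3)},\label{eq:old1}\\
\|\tilde\kappa^{\mathrm{derm}}_{\mathrm{ERR}}\|_\infty
&\le \frac{32}{3\pi^4\ell^4(m-2\sqrt3)^3}+\frac{8}{\pi^2\ell^2(m-2\sqrt3)}.\label{eq:old2}
\end{align}
Here $m\ge4$ is understood, so that the denominators are positive.

In this paper, we give a short proof of sharper versions of \eqref{eq:old1} and \eqref{eq:old2}. Like~\cite{WXNXS}, we start from the classical aliasing inequality and the decay $\|\bm k\|_2^{-4}$ of the Mat\'ern Fourier coefficients. Two observations then shorten the argument. First, if the smallest coordinate of $\bm k$ is discarded, the sum of $\|\bm k\|_2^{-4}$ over a face of a lattice cube reduces to a partial sum of Mathieu's series $\sum_q 2q/(j^2+q^2)^2$, for which Makai~\cite{Makai} found a one-line telescoping bound. Second, the coefficients of $\ell\kappa^{\mathrm{derm}}$ obey exactly the same bound as those of $\kappa^{\mathrm m}$, so the derivative requires no further summation.

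Section~\ref{sec:fourier} recalls the Fourier approximation. Section~\ref{sec:error} proves the two estimates and compares the argument with earlier ones, and Section~\ref{sec:conclusion} concludes.

\section{Fourier-Accelerated Kernel Approximation}\label{sec:fourier}

Fast summation with the non-equispaced fast Fourier transform (NFFT) goes back to Potts and Steidl~\cite{PS}. Its error for the trivariate Gaussian kernel and its derivative is analyzed in~\cite{WNS}. For a related method, which discretizes the inverse Fourier transform instead of interpolating, Barnett, Greengard and Rachh~\cite{BGR} give uniform bounds for Gaussian and Mat\'ern kernels in every dimension.

We keep the notation of~\cite{WXNXS}. For a positive integer $m$, the set $\I=\Z^3\cap[-\frac m2,\frac m2)^3$ contains exactly one element of each residue class modulo $m\Z^3$. A continuous function $g$ that is $1$-periodic in each variable has the trigonometric interpolant
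\begin{equation}\label{eq:interpolant}
g_{\mathrm{RF}}(\bm r)=\sum_{\bm k\in\I}b_{\bm k}(g)\,\e^{2\pi\ii\bm k^\T\bm r},
\qquad
b_{\bm k}(g)=\frac1{m^3}\sum_{\bm l\in\I}g\Bigl(\frac{\bm l}{m}\Bigr)\e^{-2\pi\ii\bm l^\T\bm k/m},
\end{equation}
and we set $g_{\mathrm{ERR}}=g-g_{\mathrm{RF}}$. Replacing $g$ by $g_{\mathrm{RF}}$ in a kernel sum $\sum_j v_j\,g(\bm x_i-\bm x_j)$ makes the sum accessible to the NFFT and changes its value by at most $\|\bm v\|_1\|g_{\mathrm{ERR}}\|_\infty$.

\section{Error Analysis}\label{sec:error}

We first reduce the interpolation error to a sum over the omitted frequencies and then estimate this sum for the kernels \eqref{eq:kernels}. The Fourier transform is normalized as $\hat f(\bm\omega)=\int_{\R^3}f(\bm x)\,\e^{-2\pi\ii\bm\omega^\T\bm x}\dd\bm x$.

\subsection{Periodization and Aliasing}

\begin{definition}[Periodization]\label{def:periodization}
Let $f\colon\R^3\to\R$ be continuous and exponentially decaying. Its periodization is the function $\tilde f(\bm r)=\sum_{\bm l\in\Z^3}f(\bm r+\bm l)$.
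\end{definition}

Both kernels in \eqref{eq:kernels} are of this type. The following inequality is classical; see, for instance, \cite{PPST,PS}.

\begin{lemma}\label{lem:aliasing}
If $f$ is as in Definition~\ref{def:periodization} and $\sum_{\bm k\in\Z^3}|\hat f(\bm k)|<\infty$, then
\[
\|\tilde f_{\mathrm{ERR}}\|_\infty\le2\sum_{\bm k\in\Z^3\setminus\I}|\hat f(\bm k)|.
\]
\end{lemma}

\begin{proof}
The standard argument is recalled in Appendix~\ref{app:aliasing}.
\end{proof}

\subsection{Fourier Error Estimates for the Periodized Kernels}

\begin{theorem}[Error Estimate for the Periodized Mat\'ern$(\frac12)$ Kernel]\label{thm:kernel}
For every $\ell>0$ and every integer $m\ge3$,
\[
\|\tilde\kappa^{\mathrm m}_{\mathrm{ERR}}\|_\infty\le\frac{24}{\pi^3\ell(m-2)}.
\]
\end{theorem}

\begin{proof}
\textit{The coefficients.}
For $\bm k\ne\bm0$, put $\beta=2\pi\|\bm k\|_2$ and $z=1/\ell-\ii\beta$, so that $|z|\ge\beta$. The mean of $\e^{-2\pi\ii\bm k^\T\bm x}$ over the sphere $\|\bm x\|_2=t$ is $\frac12\int_{-1}^1\e^{-\ii\beta tu}\dd u=\sin(\beta t)/(\beta t)$. Hence
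\begin{equation}\label{eq:coefficient}
\hat\kappa^{\mathrm m}(\bm k)
=\frac{4\pi}{\beta}\operatorname{Im}\int_0^\infty t\,\e^{-zt}\dd t
=\frac{4\pi}{\beta}\operatorname{Im}\frac1{z^2}
=\frac{8\pi}{\ell|z|^4}
\le\frac1{2\pi^3\ell\|\bm k\|_2^4}.
\end{equation}

\textit{Their sum.}
Every $\bm k\in\Z^3\setminus\I$ lies on one of the six faces of the cube $[-j,j]^3$, where $j=\|\bm k\|_\infty\ge m/2$. By symmetry, the sum $F_j$ of $\|\bm k\|_2^{-4}$ over the lattice points of a face is the same for all six. The face $k_1=j$ consists of its center and the square rings $\max(|k_2|,|k_3|)=q$ for $q=1,\dots,j$. The $q$th ring has $8q$ points, each with $\|\bm k\|_2^2\ge j^2+q^2$. Since
\begin{equation}\label{eq:makai}
\frac{2q}{(j^2+q^2)^2}\le\frac{2q}{(j^2+q^2)^2-q^2}
=\frac1{j^2+(q-1)q}-\frac1{j^2+q(q+1)},
\end{equation}
the bound for the rings telescopes, and we find
\[
F_j\le\frac1{j^4}+\frac4{j^2}-\frac4{2j^2+j}
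=\frac2{j^2}+\frac2{j^2(2j+1)}+\frac1{j^4}
\le\frac2{j^2}+\frac2{j^3}
\le\frac2{j(j-1)}.
\]
This telescopes in turn when we sum over the cubes:
\begin{equation}\label{eq:tail}
\sum_{\bm k\in\Z^3\setminus\I}\frac1{\|\bm k\|_2^4}
\le6\sum_{j\ge m/2}F_j
\le12\sum_{j\ge m/2}\Bigl(\frac1{j-1}-\frac1j\Bigr)
\le\frac{24}{m-2}.
\end{equation}
By \eqref{eq:coefficient} and \eqref{eq:tail}, Lemma~\ref{lem:aliasing} applies and gives the claim.
\end{proof}

For the derivative kernel, only the integrand in \eqref{eq:coefficient} changes.

\begin{theorem}[Error Estimate for the Periodized Derivative Kernel]\label{thm:derivative}
For every $\ell>0$ and every integer $m\ge3$,
\[
\|\tilde\kappa^{\mathrm{derm}}_{\mathrm{ERR}}\|_\infty\le\frac{24}{\pi^3\ell^2(m-2)}.
\]
\end{theorem}

\begin{proof}
The integrand in \eqref{eq:coefficient} gains a factor $t/\ell^2$, so for $\bm k\neq\bm 0$,
\[
|\hat\kappa^{\mathrm{derm}}(\bm k)|
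=\frac{4\pi}{\ell^2\beta}\Bigl|\operatorname{Im}\frac2{z^3}\Bigr|
\le\frac{8\pi}{\ell^2\beta^4}
=\frac1{2\pi^3\ell^2\|\bm k\|_2^4}.
\]
Now apply \eqref{eq:tail} and Lemma~\ref{lem:aliasing}.
\end{proof}

For $m\ge4$ we have $m-2>m-2\sqrt3>0$, and $24/\pi^3<8/\pi^2$ because $\pi>3$. Thus Theorem~\ref{thm:kernel} implies \eqref{eq:old1}, and Theorem~\ref{thm:derivative} implies \eqref{eq:old2} even with the first term deleted. That term is the larger of the two whenever $\ell\pi(m-2\sqrt3)<2/\sqrt3$, so the gain is greatest for short length-scales.

\subsection{Comparison with Earlier Arguments}

The order $1/m$ in \eqref{eq:tail} is easy to obtain. The difficulty lies in the leading constant, which must not exceed $8\pi\approx25.1$ if \eqref{eq:old1} is to follow. The usual count of $24j^2+2$ points on the $j$th cubic shell (see, e.g., \cite[Appendix C]{QCHL}), combined with $\|\bm k\|_2\ge j$, gives the constant $48$. The half-space estimate \cite[Lemma 4]{BGR}, proved by induction on the dimension, gives $280$. Keeping the two largest coordinates of $\bm k$, as we did above, already gives $24$.

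In~\cite{WXNXS}, the constant $8\pi$ comes from the comparison
\begin{equation}\label{eq:comparison}
\sum_{\bm k\in\Z^3,\ \|\bm k\|_2\ge m/2}w(\|\bm k\|_2)
\le\int_{\|\bm x\|_2\ge m/2-\sqrt3}w(\|\bm x\|_2)\dd\bm x
\end{equation}
with $w(t)=t^{-4}$, followed by an evaluation of the integral. The derivative kernel is then expressed through a Mat\'ern$(\frac32)$ kernel with a rescaled length. This calls for the general Mat\'ern spectral density, a second comparison with $w(t)=t^{-6}$ and a second integral, and it produces the term of order $\ell^{-4}$. None of these steps occurs in our proof.

\begin{remark}\label{rem:comparison}
The comparison \eqref{eq:comparison} is attributed in~\cite{WXNXS} to the monotonicity of $w$ and the shift of the radius. These alone do not suffice, since \eqref{eq:comparison} fails for some nonincreasing $w\ge0$. It does hold for $w(t)=t^{-4}$, but a complete proof along that route needs an additional argument. Both facts are checked in Appendix~\ref{app:comparison}. Neither is used for Theorems~\ref{thm:kernel} and~\ref{thm:derivative}.
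\end{remark}

\section{Conclusion}\label{sec:conclusion}

We derived both Fourier error theorems of~\cite{WXNXS}, with smaller bounds and for all length-scales, from the aliasing inequality, a one-dimensional Laplace integral and the telescoping estimate \eqref{eq:tail}. Like those theorems, our results concern the periodized kernels. They can be substituted directly into the discussion in \cite[Section 4.3]{WXNXS}, which relates the periodization to the periodic continuation used in the implementation.

\appendix

\section{Proof of Lemma~\ref{lem:aliasing}}\label{app:aliasing}

Write $E_{\bm k}(\bm r)=\e^{2\pi\ii\bm k^\T\bm r}$. The series defining $\tilde f$ converges locally uniformly. Hence $\tilde f$ is continuous, and termwise integration over the unit cube shows that its Fourier coefficients are the values $\hat f(\bm k)$. As these are absolutely summable, $\tilde f=\sum_{\bm k\in\Z^3}\hat f(\bm k)E_{\bm k}$ at every point.

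Let $\bm k'$ be the element of $\I$ that is congruent to $\bm k$ modulo $m\Z^3$. Summing the roots of unity in \eqref{eq:interpolant} gives $(E_{\bm k})_{\mathrm{RF}}=E_{\bm k'}$. The interpolant depends linearly on finitely many samples, so it may be computed term by term. Since $\bm k'=\bm k$ for $\bm k\in\I$, we obtain
\[
\tilde f_{\mathrm{ERR}}=\sum_{\bm k\in\Z^3\setminus\I}\hat f(\bm k)\,(E_{\bm k}-E_{\bm k'}),
\]
and $|E_{\bm k}-E_{\bm k'}|\le2$ finishes the proof. \qed

\section{Details for Remark~\ref{rem:comparison}}\label{app:comparison}

Take $m=4$ and let $w$ be the indicator function of $[0,\sqrt{14}]$. The numbers of lattice points with $\|\bm k\|_2^2=4,5,\dots,14$ are
\[
6,\ 24,\ 24,\ 0,\ 12,\ 30,\ 24,\ 24,\ 8,\ 24,\ 48.
\]
The left side of \eqref{eq:comparison} therefore equals $224$, whereas the right side is at most $\frac{4\pi}3\,14^{3/2}<220$.

Now let $w(t)=t^{-4}$ and $m\ge4$. The mean of $\|\bm x\|_2^2-\frac14$ over the unit cube centered at $\bm k$ is $\|\bm k\|_2^2$. For $\|\bm k\|_2\ge m/2$, this cube lies in the region $\|\bm x\|_2\ge\rho$, where $\rho=(m-\sqrt3)/2>\frac12$. Jensen's inequality on each cube bounds the left side of \eqref{eq:comparison} by
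\[
\int_\rho^\infty\frac{4\pi t^2}{(t^2-\frac14)^2}\dd t
\le\int_\rho^\infty\frac{4\pi}{(t-\frac12)^2}\dd t
=\frac{8\pi}{m-\sqrt3-1}
\le\frac{8\pi}{m-2\sqrt3},
\]
and the last expression is the right side of \eqref{eq:comparison}.

\end{document}
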